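# Sequential prediction with side information only: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— A hidden binary sequence is to be predicted from the past of a side information sequence. For an arbitrary class of jointly stationary and ergodic processes and an arbitrary bounded loss, we give a necessary and sufficient condition for the existence of a non-randomized strategy whose average loss converges almost surely to the Bayes risk. The condition yields universal predictors for binary channels with weakly mixing noise of unknown level. For consistency in the mean, totally ergodic noise is enough. Ergodic noise is not enough, even if the output law determines the input law.**

## I. Introduction

A predictor has to guess the bits $Y_1,Y_2,\ldots$ one after the other, without ever seeing them. At time $t$ it knows only $X_1^{t-1}=(X_1,\ldots,X_{t-1})$, where the $X_i$ belong to a finite set $\mathcal X$. A strategy is a sequence $g=\{g_t\}$ of maps $g_t:\mathcal X^{t-1}\to\mathcal A$, and its *normalized cumulative loss* is

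$$L_n(g)=\frac1n\sum_{t=1}^n\ell(g_t(X_1^{t-1}),Y_t).$$

The action set $\mathcal A$ and the loss $\ell:\mathcal A\times\{0,1\}\to[0,1]$ are arbitrary.

For a stationary law $P$ of $\{(X_t,Y_t)\}_{-\infty}^\infty$, let $P_X$ be its *output law*, that is, the law of $\{X_t\}$. Put $\pi_P=P\{Y_0=1\mid X_{-\infty}^{-1}\}$ and

$$L^*(P)=\mathbf E_P\inf_{a\in\mathcal A}\big[(1-\pi_P)\ell(a,0)+\pi_P\ell(a,1)\big].$$

Conditioning on the past shows that $\mathbf E_PL_n(g)\ge L^*(P)$ for all $g$ and $n$.

*Definition 1:* Let $\mathcal C$ be a class of stationary ergodic laws. A strategy $g$ is *universally consistent* for $\mathcal C$ if $L_n(g)\to L^*(P)$ a.s. under every $P\in\mathcal C$. It is *upper consistent* if instead $\limsup_nL_n(g)\le L^*(P)$ a.s., and *consistent in the mean* if $\mathbf E_PL_n(g)\to L^*(P)$.

Each property implies the next one.

When the past bits are observed, universally consistent strategies exist; see Algoet [1]. The noisy problem is due to Weissman and Merhav [14], [15], who proved universal consistency for known memoryless channels under a conditional mixing assumption. Ottucsák and Györfi [11] gave a simpler scheme for convex and $0-1$ losses under that assumption. Nobel [10] treated squared loss with additive martingale difference noise. Noise with memory was considered by Moon and Weissman [9] for filtering (hidden Markov noise) and by Zhang and Weissman [16] for denoising (mixing noise).

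For an unknown channel, [15] covers special cases such as the binary symmetric channel with absolute loss, while [11] proposes querying clean bits. Gemelos, Sigurjónsson and Weissman [6] use a minimax benchmark instead of the Bayes risk. Frey, Manton and Zhu [5] attain the Bayes risk for countable identifiable families of i.i.d. laws. Van Handel [7] studied optimal strategies when the joint law is known, and asked which conditions are required for universal ones to exist [7, footnote 1].

In Section II we answer this question in the present model, with no assumption on the class. The criterion uses countably many closed sets, in the tradition of the testing criteria of Dembo and Peres [3] and Ryabko [12]. The use of a minimax theorem to produce consistent procedures goes back to Kraft [8].

In Section III we apply the criterion to a channel with memory and unknown noise level. The result contains the existence statements of both theorems of [11], and needs neither conditional mixing nor convexity. In Section IV we drop all mixing assumptions on the noise, and show that identifiability alone does not suffice. Our strategies come from a minimax argument, and we make no claim of computational efficiency.

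## II. Universal prediction for an arbitrary class: general bounded loss

Let $T$ be the left shift on the compact space $\Omega=(\mathcal X\times\{0,1\})^{\mathbb Z}$, and write $A_mf=\frac1m\sum_{t=0}^{m-1}f\circ T^t$. Laws carry the weak topology. A function is *local* if it depends on finitely many coordinates. Standard facts from ergodic theory can be found in [13].

Identify an action $a$ with the vector $(\ell(a,0),\ell(a,1))$. Let $W$ be the convex hull of these vectors, and extend $\ell$ linearly to its closure $\overline W$. A *rule* is a Borel function $h(X_{-\infty}^{-1})$ with values in $\overline W$. A *local rule* is local and takes values in $W$. Put

$$\ell_h=\ell(h(X_{-\infty}^{-1}),Y_0),\qquad L_Q(h)=\mathbf E_Q\ell_h.$$

Then

$$|L_Q(h)-L_Q(h')|\le\mathbf E_{Q_X}\|h-h'\|_\infty.\tag{1}$$

List as $h_1,h_2,\ldots$ the local rules with values in a fixed countable dense subset of $W$. For every output law $\nu$, they are dense in $L^1(\nu)$ among all rules. The rules form a convex, weakly compact subset of $L^2(\nu)$, on which $L_Q$ is weakly continuous whenever $Q_X=\nu$. In particular,

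$$L^*(Q)=\min_hL_Q(h)=\inf_kL_Q(h_k).$$

The prediction scheme is specified by local rules $G_1,G_2,\ldots$, integers $n_1<n_2<\cdots$ and a deterministic sequence $u_t\in[0,1)$. Write

$$G_j=\sum_V|V|\,G_{j,V},$$

where $V$ runs over a finite partition of $[0,1)$ into intervals, and the $G_{j,V}$ are local rules whose values are actions. For $n_j<t\le n_{j+1}$, put $j(t)=j$ and

$$g_t=G_{j,V}\circ T^t\qquad\text{if }u_t\in V.\tag{2}$$

We take $n_j$ larger than the memory of these rules. The first $n_1$ actions are arbitrary.

*Definition 2:* A *certificate* is a pair $(F,I)$ consisting of a closed set $F\subset\Omega$ and a closed interval $I\subset[0,1]$. An ergodic law $P$ *holds* it if $P(F)>0$. A family of certificates is *coherent* if for every ergodic output law $\nu$ there is a rule $h_\nu$ such that

$$L_P(h_\nu)\in I$$

whenever $P$ is ergodic, $P_X=\nu$, and $P$ holds a member $(F,I)$ of the family.

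Here $P$ ranges over all ergodic laws, not only over $\mathcal C$. Coherence involves no learning: the law $\nu$ and the infinite past are given, and $h_\nu$ need not even depend measurably on $\nu$.

*Theorem 1:* Let $\mathcal C$ be any class of stationary ergodic laws.

(a) A universally consistent strategy for $\mathcal C$ exists if and only if there is a countable coherent family in which, for every $P\in\mathcal C$ and $\epsilon>0$, the law $P$ holds a certificate with $I\subset[L^*(P)-\epsilon,L^*(P)+\epsilon]$.

(b) An upper consistent strategy exists if and only if the same is true with $I\subset[0,L^*(P)+\epsilon]$.

In both cases the strategy can be taken of the form (2), with any sufficiently fast growing $\{n_j\}$.

The proof uses four lemmas.

*Lemma 1 (Fan [4]):* Let $\Lambda$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal G$ be a convex set. If $\Phi:\Lambda\times\mathcal G\to\mathbb R$ is concave and upper semicontinuous (u.s.c.) in its first argument and convex in its second, then $\inf_G\max_\lambda\Phi=\max_\lambda\inf_G\Phi$.

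*Lemma 2:* Let $\mathcal K$ be a compact set of stationary laws. Let $\Psi^-$ and $-\Psi^+$ be bounded and u.s.c. on $\mathcal K$. Suppose that some rule $h$ satisfies

$$\Psi^-(Q)\le L_Q(h)\le\Psi^+(Q),\qquad Q\in\mathcal K.$$

Then for every $\epsilon>0$ some local rule satisfies these inequalities up to $\epsilon$.

**Proof.** For a local rule $G$, the function

$$\varphi_G(Q)=\max\{L_Q(G)-\Psi^+(Q),\ \Psi^-(Q)-L_Q(G)\}$$

is u.s.c. in $Q$ and convex in $G$. Let $\lambda$ be a probability measure on $\mathcal K$, and put $\nu=\int Q_X\,d\lambda$. By (1),

$$\inf_G\int\varphi_G\,d\lambda\le\inf_G\mathbf E_\nu\|G-h\|_\infty=0.$$

Lemma 1 gives $\inf_G\max_Q\varphi_G(Q)\le0$. □

*Lemma 3:* Let $f$ be bounded and u.s.c. on $\Omega$, with $\mathbf E_Qf\le c$ for every stationary $Q$. For every $\epsilon>0$ there is a constant $C$ such that $A_mf\le c+\epsilon+C/m$ everywhere, for all $m$.

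**Proof.** This is the classical Krylov–Bogolyubov argument. If the claim fails, then $A_{m_r}f(\omega_r)>c+\epsilon$ for some $\omega_r$ and $m_r\to\infty$. Any limit point $Q$ of the corresponding empirical measures is stationary, and $\mathbf E_Qf\ge c+\epsilon$ by semicontinuity. □

The last lemma removes the need for convexity or randomization. It uses the exponential sum method of random ergodic theorems, as in Bourgain [2].

*Lemma 4:* For any local rules $G_j$ there are a sequence $\{u_t\}$ and numbers $N_j$ such that, if $n_j\ge N_j$ for all $j$, then under every stationary law

$$L_n(g)-\frac1n\sum_{t=n_1+1}^n\ell_{G_{j(t)}}\circ T^t\to0\qquad\text{a.s.}$$

**Proof.** Choose $\{u_t\}$ so that, for each of the countably many intervals $V$ and all $n$,

$$\sup_{\xi\in\mathbb R}\Big|\sum_{t=1}^n(\mathbf 1_{\{u_t\in V\}}-|V|)e^{it\xi}\Big|\le C_Vn^{2/3}$$

with finite constants $C_V$. Almost every i.i.d. uniform sequence qualifies, by Hoeffding's inequality on a grid of $n^2$ frequencies and the Borel–Cantelli lemma.

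When $j(t)=j$, the loss of $g_t$ differs from $\ell_{G_j}\circ T^t$ by

$$\sum_V(\mathbf 1_{\{u_t\in V\}}-|V|)\,\ell_{G_{j,V}}\circ T^t.$$

By the spectral theorem, the sum of these terms over a subinterval of $[1,n]$ has $L^2$ norm at most $C'_jn^{2/3}$, where $C'_j=2\sum_VC_V$. Take $N_j\ge(C'_1+\cdots+C'_j)^{12}$. The total difference $R_n$ over $n_1<t\le n$ then satisfies $\mathbf E(R_n/n)^2\le n^{-1/2}$. Thus $R_n/n\to0$ a.s. along the cubes. Since the increments of $R_n$ are bounded, the same holds along all $n$. □

**Proof of Theorem 1.** *Necessity.* Let $g$ be consistent in the sense of (a) or (b). For rational $0\le c\le d\le1$ and $\delta>0$, and positive integers $N,M$, put

$$E=\{c\le L_n(g)\le d\text{ for all }n\ge N\},$$

$$F=\{A_m\mathbf 1_E\ge1-\delta\text{ for all }m\ge M\},\qquad I=[c-\delta,d+\delta]\cap[0,1].$$

The set $E$ is closed, so $\mathbf 1_E$ is u.s.c. and $F$ is closed. If an ergodic $P$ holds $(F,I)$, the ergodic theorem gives $P(E)\ge1-\delta$. Hence $\mathbf E_PL_n(g)\in I$ for $n\ge N$. By stationarity,

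$$\mathbf E_PL_n(g)=L_P(h^{(n)}),\qquad\text{where}\quad h^{(n)}=\frac1n\sum_{t=1}^ng_t(X_{1-t}^{-1}).$$

Taking for $h_\nu$ a weak limit point of $\{h^{(n)}\}$ in $L^2(\nu)$ proves that this countable family is coherent.

For $P\in\mathcal C$, let $[c,d]$ be a small neighbourhood in $[0,1]$ of $L^*(P)$ in case (a), and of $[0,L^*(P)]$ in case (b). For any $\delta$, we have $P(E)>1-\delta$ for large $N$, and then $P(F)>0$ for large $M$. So $P$ holds the required certificates.

*Sufficiency.* With each $(F,I)$, add to the family all the pairs $(\bigcup_{|t|\le r}T^tF,\,I)$, $r\ge1$. The same laws hold them, so coherence is preserved. Enumerate the enlarged family as $(F_i,[c_i,d_i])$. Fix $j$, and consider the inequalities

$$c_i-Q(F_i^c)\le L_Q(h)\le d_i+Q(F_i^c),\qquad i\le j.\tag{3}$$

They are affine in $Q$, and $Q\mapsto Q(F_i^c)$ is lower semicontinuous.

Let $\nu$ be ergodic. The rule $h_\nu$ satisfies (3) for every ergodic $Q$ with $Q_X=\nu$: by coherence if $Q(F_i)>0$, and trivially otherwise. If $Q$ is stationary with $Q_X=\nu$, almost all its ergodic components have output law $\nu$. So (3) holds for such $Q$ as well.

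We now combine the rules $h_\nu$ into one. Let $\mathcal N_k$ be the set of output laws of those stationary $Q$ for which $h_k$ violates (3) by at least $1/j$. By semicontinuity, $\mathcal N_k$ is compact. By (1) and density, every ergodic $\nu$ lies outside some $\mathcal N_k$. Let $k(\nu)$ be the first such index, with $k(\nu)=1$ if there is none. This is a Borel function of $\nu$.

Let $\hat\nu(x)$ be the stationary law given by the limiting word frequencies of the past $x$, or a fixed law if these do not exist. Define the rule

$$h^\circ(x)=h_{k(\hat\nu(x))}(x).$$

Under an ergodic $Q$ we have $\hat\nu=Q_X$ a.s., so $h^\circ$ satisfies (3) up to $1/j$. By the ergodic decomposition, it does so for every stationary $Q$.

Lemma 2 now gives a local rule $G_j$ that satisfies (3) up to $2/j$ for every stationary $Q$. Apply Lemma 3 to the u.s.c. functions

$$f=\ell_{G_j}-d_i-\mathbf 1_{F_i^c}\qquad\text{and}\qquad f=c_i-\ell_{G_j}-\mathbf 1_{F_i^c},\qquad i\le j.$$

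We obtain a constant $C_j$ such that $\sum_{t\in J}f\circ T^t\le3|J|/j+C_j$ for each of these functions, every time interval $J$ and every sample path.

Use the scheme (2), with $n_j\ge N_j$ and $n_j\ge j(C_1+\cdots+C_j)$. Sum the last bound over the epochs, and apply Lemma 4 and the ergodic theorem. For every ergodic $P$ and every $i$, almost surely,

$$c_i-P(F_i^c)\le\liminf_nL_n(g)\le\limsup_nL_n(g)\le d_i+P(F_i^c).$$

If $P$ holds $(F,I)$, then $P(\bigcup_{|t|\le r}T^tF)\to1$ by ergodicity. Therefore all limit points of $L_n(g)$ lie in $I$, almost surely. This proves (a) and (b). □

*Remark 1: (The criterion in terms of the Bayes risk)* In (b) one may take all intervals of the form $[0,c]$. By weak compactness and Lemma 1, coherence then says exactly that

$$L^*\Big(\sum_l\lambda_lP_l\Big)\le\sum_l\lambda_lc_l$$

for every finite mixture of ergodic laws $P_l$ with a common output law, where $P_l$ holds a member $(F_l,[0,c_l])$ of the family.

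*Remark 2: (Countability)* Every ergodic law gives positive probability to a closed set of its own generic points, and no other ergodic law does. Without the word "countable", the criterion would thus say only that members of $\mathcal C$ with the same output law share a Bayes rule. Theorem 4 shows that this is strictly weaker.

## III. Universal prediction for a binary channel with memory: unknown noise level

From now on $\mathcal X=\{0,1\}$. Fix a known $\kappa\in[0,1]$. Let $\{b_t\}$ be an unobserved stationary process with known law, independent of $\{Y_t\}$, such that $\kappa(1-b_t)$ and $(1-\kappa)(1-b_t)$ lie in $[0,1]$. At *level* $\gamma\in(0,1]$, the $X_t$ are conditionally independent given $(Y,b)$, with

$$\mathbf E\{X_t-\kappa\mid Y,b\}=\gamma b_t(Y_t-\kappa).\tag{4}$$

The crossover probabilities at time $t$ are thus $\kappa(1-\gamma b_t)$ and $(1-\kappa)(1-\gamma b_t)$. The channel of [11] is the case $b_t\equiv1$, $\gamma=1-p-q$, $\kappa(p+q)=p$. The case $\kappa=1/2$, $b_t=\pm1$ gives arbitrary additive noise.

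Denote the joint law by $P_{\mu,\gamma}$, where $\mu$ is the input law. For finite $S\subset\mathbb Z$, put

$$b_S=\prod_{t\in S}b_t,\qquad B_S=\mathbf Eb_S,\qquad\chi_S(x)=\prod_{t\in S}(x_t-\kappa).$$

The $\chi_S$ form a basis of the local functions of a binary sequence.

Call $\mu$ *irreducible* if it is not the output law of a stationary input under (4) with $b_t\equiv1$ and $\gamma<1$. For $0<\kappa<1$, every input with a forbidden word or with zero entropy is irreducible.

*Theorem 2:* Assume that $\{b_t\}$ is weakly mixing and that $B_S\ne0$ for all $S$. Fix $\gamma_0\in[0,1]$. Let $\mathcal C$ consist of the laws $P_{\mu,\gamma}$ with $\mu$ ergodic, such that either $\gamma=\gamma_0$, or $\gamma>\gamma_0$ and $\mu$ is irreducible. For every bounded loss there is a universally consistent strategy for $\mathcal C$.

Thus a single strategy handles all ergodic inputs at the level $\gamma_0$, and all irreducible ones at every higher level. For $\gamma_0=0$ it is told nothing about the level.

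We need a variant of the martingale arguments of [1], [7].

*Lemma 5:* For every ergodic $P$ and every strategy,

$$\liminf_n\mathbf E\{L_n(g)\mid X_{-\infty}^\infty\}\ge L^*(P)\qquad\text{a.s.}$$

**Proof.** Let $v_t=\ell(g_t,1)-\ell(g_t,0)$ and $Z_{t,r}=\mathbf E\{Y_t\mid X_{-\infty}^{t+r}\}$. By the ergodic theorem and the definition of $L^*$, it is enough to show that

$$\frac1n\sum_{t=1}^nv_t(Z_{t,\infty}-Z_{t,-1})\to0\qquad\text{a.s.}$$

For fixed $r\ge0$, the variables $v_t(Z_{t,r}-Z_{t,r-1})$ are bounded martingale differences, so their averages tend to zero. The averages of $|Z_{t,\infty}-Z_{t,r}|$ tend to $\mathbf E|Z_{0,\infty}-Z_{0,r}|$, which vanishes as $r\to\infty$. □

**Proof of Theorem 2.** *Closed sets that identify the channel.* Put

$$f_{R,S,\gamma}=\chi_R(Y)\big[\chi_S(X)-\gamma^{|S|}B_S\chi_S(Y)\big].$$

A stationary law is of the form $P_{\mu,\gamma}$ if and only if all these functions have mean zero. Under $P_{\mu,\gamma}$, given $Y$, their shifts are centered. At a lag $t$ exceeding the diameter of $S$, the conditional covariance is at most $|\mathrm{Cov}(b_S,b_{S+t})|$ in absolute value. Weak mixing therefore gives

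$$\sup_{\mu,\gamma}\mathbf E(A_mf_{R,S,\gamma})^2\to0\qquad(m\to\infty).\tag{5}$$

Hence we can choose $m_j\to\infty$ such that

$$F_\gamma=\{|A_{m_j}f_{R,S,\gamma}|\le1/j\text{ for all }j\text{ and all }R,S\subset[-j,j]\}$$

satisfies $P_{\mu,\gamma}(F_\gamma)\ge1/2$ for all $\mu,\gamma$. The set $F_{[s,s']}=\bigcup_{s\le\gamma\le s'}F_\gamma$ is a projection of a compact set, so it is closed. If an ergodic law gives it positive probability, it contains a generic point of that law. The law is then $P_{\mu',\gamma'}$ for some $\gamma'\in[s,s']$.

*Dependence on the level.* For a finite set $S$ of negative integers, let $S^+=S\cup\{0\}$ and

$$e_{S,\gamma}=(Y_0-\kappa)\chi_S(X)-\frac{B_S}{\gamma B_{S^+}}\chi_{S^+}(X)=f_{\{0\},S,\gamma}-\frac{B_S}{\gamma B_{S^+}}f_{\emptyset,S^+,\gamma}.\tag{6}$$

These functions have mean zero under $P=P_{\mu,\gamma}$. Consequently

$$\gamma(\pi_P-\kappa)\ \text{ is determined by }P_X.\tag{7}$$

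For an output law $\nu$, define signed word probabilities $\mu_{\nu,\gamma}$ by

$$\int\chi_S\,d\mu_{\nu,\gamma}=\frac{\mathbf E_\nu\chi_S}{\gamma^{|S|}B_S}.$$

In the spirit of [6], call $\gamma$ *feasible* if they are all nonnegative. The feasible levels form a closed subset of $(0,1]$. A level above a feasible one is feasible, because the extra memoryless noise can be put into the input. Let $\gamma(\nu)$ be the infimum of the feasible levels in $[\gamma_0,1]$. If there are such levels and $\gamma(\nu)>0$, let $h_\nu$ be a Bayes rule for the law with level $\gamma(\nu)$ and input $\mu_{\nu,\gamma(\nu)}$. Otherwise $h_\nu$ is arbitrary.

*The certificates.* For a word $w$, let $u_{w,s}$ be the local function of $X$, read off from the last display, with $\mathbf E_\nu u_{w,s}=\mu_{\nu,s}(w)$. Take rationals $0<s<s'\le1$ with $s'\ge\gamma_0$, a rational $c\ge0$, a word $w$ and positive integers $k,N$. Define

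$$F=F_{[s,s']}\cap\{A_m\ell_{h_k}\le c\text{ and }A_mu_{w,s}\le-1/N\text{ for all }m\ge N\},$$

$$I=[0,\,c+2(s'/s-1)]\cap[0,1].$$

The condition on $u_{w,s}$ is omitted if $s\le\gamma_0$.

Suppose that an ergodic $P'$ with output law $\nu$ holds $(F,I)$. Then $P'=P_{\mu',\gamma'}$ with $\gamma'\in[s,s']$, and $L^*(P')\le c$. Moreover $s'$ is feasible, and either $s\le\gamma_0$ or $s$ is infeasible. So $\gamma(\nu)\in[s,s']$. By (7), $\pi_{P'}$ differs by at most $s'/s-1$ from the conditional probability for which $h_\nu$ is optimal. Thus $L_{P'}(h_\nu)\in I$, and the family is coherent.

Now let $P=P_{\mu,\gamma}\in\mathcal C$. Choose $s<\gamma\le s'$ close together, and $c>L_P(h_k)$ close to $L^*(P)$. If $s>\gamma_0$, then $\mu$ is irreducible, so $s$ is infeasible and some $u_{w,s}$ has negative mean. Since $P(F_\gamma)\ge1/2$, the ergodic theorem gives $P(F)>0$ for large $N$. By Theorem 1(b), some scheme (2) is upper consistent.

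*The lower limit.* For a rule $h$ of finite memory, expand $\ell_h$ in the functions $\chi_S(X)$ and $(Y_0-\kappa)\chi_S(X)$, and subtract $e_{S,\gamma}$ from each of the latter. The result $\tilde\ell_{h,\gamma}$ depends on $X$ only. It extends the estimated loss of [14].

Put $\Delta_j=\ell_{G_j}-\tilde\ell_{G_j,\gamma}$. By (5) and (6), there are $K_j$ and $r_j$ such that

$$|\Delta_j|\le K_j,\qquad\mathbf E|A_{r_j}\Delta_j|\le2^{-j}$$

for all $\mu$ and all $\gamma\ge1/j$. Replacing $\Delta_j$ by $A_{r_j}\Delta_j$ changes a sum over a time interval by at most $r_jK_j$. Require in addition that $n_j\ge j\sum_{i\le j}r_iK_i$. Applying the ergodic theorem to $\sum_{j\ge J}|A_{r_j}\Delta_j|$ and letting $J\to\infty$, we get

$$\frac1n\sum_{t=n_1+1}^n\Delta_{j(t)}\circ T^t\to0\qquad\text{a.s.}$$

By Lemma 4, $L_n(g)-\tilde L_n\to0$ a.s. for some $X$-measurable variables $\tilde L_n$, which we may truncate to $[0,1]$. Conditional dominated convergence yields $L_n(g)-\mathbf E\{L_n(g)\mid X_{-\infty}^\infty\}\to0$ a.s. Lemma 5 finishes the proof. □

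*Remark 3: (Maximality)* Suppose that $\mu$ is ergodic, $\gamma\ge\gamma_0$, and $P=P_{\mu,\gamma}\notin\mathcal C$, with $\pi_P\not\equiv\kappa$. Then $\nu=P_X$ satisfies $0<\gamma(\nu)<\gamma$. The input $\mu_{\nu,\gamma(\nu)}$ is ergodic, since the channel acts affinely and injectively on stationary laws. It defines a member of $\mathcal C$ with output law $\nu$ and, by (7), a different conditional probability. So for squared loss no such $P$ can be added to the class.

## IV. Universal prediction for a binary channel with memory: no mixing

We keep the channel (4) with $\gamma=1$, and omit $\gamma$ from the notation. Let $\{b_t\}$ be ergodic, and let $\mathcal C_b$ consist of the laws $P_\mu$ for which $\{(Y_t,b_t)\}$ is ergodic.

The eigenfunctions of $\{b_t\}$ generate its Kronecker factor. This is a Haar distributed variable $\Theta$ in a compact metrizable abelian group $K$, on which the shift acts by $\Theta\mapsto\Theta+\alpha$. The process is *totally ergodic* if every positive power of the shift is ergodic, and then $K$ is connected. Put $\beta_S(\Theta)=\mathbf E\{b_S\mid\Theta\}$. We assume that

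$$B_S\ne0\quad\text{and}\quad\beta_S\ne0\text{ a.e.,}\qquad\text{for every finite }S.\tag{8}$$

This is automatic if $b_t>0$, in particular if both crossover probabilities stay below $1/2$. Since $\mathbf E\chi_S(X)=B_S\mathbf E\chi_S(Y)$, the output law determines the input law.

*Theorem 3:* If $\{b_t\}$ is totally ergodic and satisfies (8), then for every bounded loss some strategy is consistent in the mean for $\mathcal C_b$.

*Theorem 4:* Let the channel flip every third bit, with a uniformly distributed phase. This noise is ergodic and satisfies (8). For squared loss on $\mathcal A=[0,1]$, no strategy is consistent in the mean for $\mathcal C_b$.

We do not know whether almost sure convergence can be achieved in Theorem 3.

The difficulty in Theorem 3 is that the input may oscillate at the frequencies of the noise for a long time. The next lemma implies that such oscillation is almost surely visible in the output. For a function $\beta$ on $K$, let

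$$\mathcal O(\beta)=\{c\,\beta(\cdot+\theta'):|c|\le1,\ \theta'\in K\}.$$

*Lemma 6:* Let $K$ be connected, and let $\rho,\beta$ be bounded real measurable functions with $\beta\ne0$ a.e. If

$$E=\{\theta:\rho\,\beta(\cdot+\theta)\in\mathcal O(\beta)\}$$

has positive Haar measure $|E|$, then $\rho$ is a.e. constant.

**Proof.** For $\theta\in E$, write $\rho\,\beta(\cdot+\theta)=c\,\beta(\cdot+\theta')$. If $c=0$ for some $\theta$, then $\rho=0$. So assume that $c\ne0$ throughout.

We first treat $|\rho|$. With $u=\log|\beta|$,

$$\log|\rho|-\log|c|=u(\cdot+\theta')-u(\cdot+\theta).$$

Replace $u$ on the right by its truncation $u_M$ to $[-M,M]$. The resulting differences have mean zero, lie between zero and the left side, and converge to it. The left side is bounded above, so it is integrable by Fatou's lemma, and the convergence holds in $L^1$. For a nontrivial character $\psi$ we get

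$$\widehat{\log|\rho|}(\psi)=\lim_M\hat u_M(\psi)\,\big(\psi(\theta')-\psi(\theta)\big).$$

If this is nonzero, then $\psi(\theta')-\psi(\theta)$ is a nonzero number that does not depend on $\theta\in E$. Two distinct unit circles meet in at most two points, so $\psi$ takes at most two values on $E$. As $K$ is connected, $\psi$ is uniformly distributed on the circle, which contradicts $|E|>0$. Thus $|\rho|$ is constant.

For the sign, fix $v\in K$, and let

$$U=\{x:\rho(x+v)\rho(x)<0\},\qquad V=\{x:\beta(x+v)\beta(x)<0\}.$$

For $\theta\in E$, the set $U$ is a.e. the symmetric difference of $V-\theta$ and $V-\theta'$. These have equal measure, so $|U\cap(V-\theta)|=|U|/2$. Integration over $\theta$ gives

$$|E|\,|U|/2\le|U|\,|V|.$$

For $v$ near zero we have $|V|<|E|/2$, and hence $|U|=0$. A neighbourhood of zero generates $K$, so the sign of $\rho$ is constant. □

**Proof of Theorem 3.** Let $\mu$ be any stationary input. By the ergodic theorem, applied for each character, the signed measures

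$$\frac1m\sum_{t=-m}^{-1}\chi_R(T^tY)\,\delta_{t\alpha}$$

converge weakly a.s. Since $\{t\alpha\}$ is equidistributed, the limit has a density $\rho_R$ with $|\rho_R|\le1$. These densities are independent of $\Theta$. Define $\sigma_R$ in the same way from $X$.

For $S\subset R$ and continuous $\varphi$ we have, in probability,

$$\frac1m\sum_{t=-m}^{-1}\varphi(t\alpha)\,[\chi_{R\setminus S}(Y)\chi_S(X)]\circ T^t\to\int\varphi\,\rho_R\,\beta_S(\cdot+\Theta).\tag{9}$$

To see this, first replace $\chi_S(X)$ by $\chi_S(Y)b_S$, using conditional independence. Next replace $b_S$ by $\beta_S(\Theta)$. Their difference is independent of $Y$ and has continuous spectrum, so its absolute autocorrelations have Cesàro limit zero, and the error vanishes in $L^2$. Finally, approximate $\beta_S$ in $L^1$ by continuous functions.

Write $\langle f\rangle=\lim_m\frac1m\sum_{t=-m}^{-1}f\circ T^t$. For $S\subset[-k,-1]$, (9) gives

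$$\sigma_{S^+}=\rho_{S^+}\,\beta_{S^+}(\cdot+\Theta),\qquad\langle e_S\rangle=\int\rho_{S^+}\Big(\beta_S-\frac{B_S}{B_{S^+}}\beta_{S^+}\Big)(\cdot+\Theta).\tag{10}$$

The function in parentheses has integral zero.

List the characters as $\psi_0=1,\psi_1,\ldots$. Metrize the weak* topology of the unit ball of $L^\infty(K)$ by $\sum_l2^{-l}|\hat\rho(\psi_l)-\hat\rho'(\psi_l)|$. With $S$ running over the subsets of $[-k,-1]$, define

$$M_k=\sum_S\sum_{l\ge1}2^{-l}|\hat\rho_{S^+}(\psi_l)|,\qquad D_k=\sum_S\mathrm{dist}\big(\sigma_{S^+},\mathcal O(\beta_{S^+})\big).$$

A shift of $X$ translates each $\sigma_{S^+}$, so $D_k$ is a shift invariant function of $X_{-\infty}^{-1}$.

By (10), the variables $M_k$, $D_k$ and $\langle e_S\rangle$ are continuous functions of $((\rho_{S^+})_S,\Theta)$, which ranges over a compact space. The last two vanish when $M_k=0$. We can therefore choose positive numbers $\delta_k,\eta_k,\delta'_k$, in this order and independently of $\mu$, such that:

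(i) $M_k\le\delta_k$ implies $|\langle\ell_h\rangle-\langle\tilde\ell_h\rangle|\le2^{-k}$ for all rules $h$ of memory $k$;

(ii) $P_\mu\{M_k>\delta_k,\ D_k\le\eta_k\}\le2^{-k}$;

(iii) $M_k\le\delta'_k$ implies $D_k\le\eta_k$.

Only (ii) needs an argument. Condition on $Y$. If no $\eta_k$ works, there is a convergent sequence of tuples $(\rho_{S^+})_S$ with $M_k\ge\delta_k$, such that the $n$-th tuple has $D_k\le1/n$ on a set of $\theta$ of measure at least $2^{-k}$. The limit tuple has $M_k\ge\delta_k$, and has $D_k=0$ on the upper limit of these sets. This contradicts Lemma 6.

Define a rule $h_j^\circ$ as follows. Take the largest $l\le j$ with $D_l\le\eta_l$, or $l=1$ if there is none. Then apply a measurably selected minimizer of $\langle\tilde\ell_h\rangle$ among the rules of memory $l$.

Let $L_k^*$ denote the least risk of a rule of memory $k$. The selection is shift invariant, so we may compute its risk by conditioning on the invariant $\sigma$-field. Using (iii) at $k$, and (i) and (ii) at all $l\ge k$, we obtain for $k\le j$

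$$L_{P_\mu}(h_j^\circ)\le\Phi_k(\mu)\stackrel{\rm def}{=}L_k^*(P_\mu)+2^{2-k}+\mathbf E_\mu M_k/\delta'_k.$$

By subadditivity,

$$\mathbf E_\mu|\hat\rho_R(\psi)|=\inf_m\mathbf E_\mu\Big|\frac1m\sum_{t=-m}^{-1}\overline{\psi(t\alpha)}\,\chi_R(T^tY)\Big|,$$

so $\Phi_k$ is u.s.c. in $\mu$. For nontrivial $\psi$, the variable $\hat\rho_R(\psi)\overline{\psi(\Theta)}$ is invariant and has mean zero. It therefore vanishes if $P_\mu\in\mathcal C_b$. For such inputs $M_k=0$, and $\inf_k\Phi_k(\mu)=L^*(P_\mu)$.

Choose continuous functions $\Phi_{k,j}$ decreasing to $\Phi_k$ as $j\to\infty$. Lemma 2, applied to the compact set of all $P_\mu$, gives local rules with

$$L_{P_\mu}(G_j)\le\min_{k\le j}\Phi_{k,j}(\mu)+1/j.$$

Thus $L_P(G_j)\to L^*(P)$ on $\mathcal C_b$. Lemma 4 and bounded convergence complete the proof. □

**Proof of Theorem 4.** Here $X=Y\oplus Z$, where $Z$ is uniform on the three shifts of $\ldots001001\ldots$. Thus $\kappa=1/2$ and $b_t=1-2Z_t$. We have $\beta_S=\pm1$, and $B_S$ is an average of three signs, so (8) holds.

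Suppose that $g$ is consistent in the mean. For squared loss,

$$\mathbf E_PL_n(g)-L^*(P)=\frac1n\sum_{t=1}^n\mathbf E_P(g_t-\pi_P\circ T^t)^2.$$

Together with the ergodic theorem, this gives

$$L_n(g)\to L^*(P)\le1/4\quad\text{in probability, for every }P\in\mathcal C_b.\tag{11}$$

Let $\Gamma$ be the group of the four 3-periodic sequences with an even number of ones per period. Let $\mathcal M$ be the nonempty compact set of stationary input laws that are invariant under addition of the elements of $\Gamma$. Let $\mathcal M_e$ consist of its $T^3$-ergodic members. This is a $G_\delta$ subset, and $P_\mu\in\mathcal C_b$ for $\mu\in\mathcal M_e$.

The set $\mathcal M_e$ is dense. Given $\mu\in\mathcal M$ and $N$ not divisible by 3, concatenate independent blocks drawn from the $N$-dimensional marginal of $\mu$, with a uniform offset. The resulting law belongs to $\mathcal M$ and tends to $\mu$ as $N\to\infty$. It is $T^3$-ergodic, because it is $T^{3N}$-ergodic for each fixed offset, and $T^3$ permutes the offsets transitively.

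Next consider the open sets

$$\mathcal U_k=\{\mu\in\mathcal M:P_\mu\{L_n(g)>1/2\}>1/3\text{ for some }n\ge k\}.$$

We show that they are dense. By repeating initial segments of a generic sequence, approximate $\mu\in\mathcal M_e$ by the law of a uniformly shifted periodic sequence $Y'$, with a period $N$ not divisible by 3. Let $V$ be uniform on $\Gamma$ and independent of $(Y',Z)$, and put $Y=Y'\oplus V$. The law of $Y$ lies in $\mathcal M$ and also approximates $\mu$. It remains to check that it belongs to $\mathcal U_k$.

The input $Y'$ gives a member of $\mathcal C_b$ with Bayes risk zero, since $Y'_0$ is the majority of the outputs at times $-N$, $-2N$ and $-3N$. The pair $(Y',Z)$ takes finitely many values. Hence, for every value $y'$ of $Y'$ and every shift $z'$ of the noise,

$$\frac1n\sum_{t=1}^n\big(g_t((y'\oplus z')_1^{t-1})-y'_t\big)^2\to0.$$

Now feed $Y$ into the channel. With probability $1/2$, the sequence $V$ is nonzero and $V\oplus Z$ is again a shift of the noise. On this event the predictions follow $Y'$, which differs from $Y$ at two thirds of the times. So $L_n(g)\to2/3$ there, and the law of $Y$ is in every $\mathcal U_k$.

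By Baire's theorem, some $\mu$ belongs to $\mathcal M_e$ and to all the $\mathcal U_k$. This contradicts (11). □

## References

[1] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory*, 40:609–633, 1994.

[2] J. Bourgain. On the maximal ergodic theorem for certain subsets of the integers. *Israel J. Math.*, 61:39–72, 1988.

[3] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[4] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

[5] M. Frey, J. H. Manton, and J. Zhu. Universal denoising without channel knowledge. arXiv:2607.28948, 2026.

[6] G. Gemelos, S. Sigurjónsson, and T. Weissman. Universal minimax discrete denoising under channel uncertainty. *IEEE Trans. Inform. Theory*, 52, 2006.

[7] R. van Handel. Ergodicity, decisions, and partial information. In *Séminaire de Probabilités XLVI*. Springer, 2014. arXiv:1208.3213.

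[8] C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 2, 1955.

[9] T. Moon and T. Weissman. Universal filtering via hidden Markov modeling. *IEEE Trans. Inform. Theory*, 54, 2008.

[10] A. Nobel. On optimal sequential prediction for general processes. *IEEE Trans. Inform. Theory*, 49:83–98, 2003.

[11] Gy. Ottucsák and L. Györfi. Sequential prediction of binary sequence with side information only. In *Proc. IEEE Int. Symp. Inform. Theory*, 2007.

[12] D. Ryabko. A criterion for hypothesis testing for stationary processes. arXiv:0905.4937, 2009.

[13] P. Walters. *An Introduction to Ergodic Theory*. Springer, New York, 1982.

[14] T. Weissman and N. Merhav. Universal prediction of individual binary sequences in the presence of noise. *IEEE Trans. Inform. Theory*, 47:2151–2173, 2001.

[15] T. Weissman and N. Merhav. Universal prediction of random binary sequences in a noisy environment. *Annals of Applied Probability*, 14:54–89, 2004.

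[16] R. Zhang and T. Weissman. Discrete denoising for channels with memory. *Commun. Inf. Syst.*, 5:257–288, 2005.
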